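# Tight Generalization Bounds for Neural Networks Minimizing Empirical Risk Based on the Tail of the Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2025) proved that if a small network classifies every point of a distribution with confidence at least $c$, then all sufficiently wide two-layer networks with bounded parameters that minimize the empirical risk generalize, and the sample size needed does not grow with the width. We determine how far this theorem can be improved for ReLU networks. For data of dimension $d$, we show that the minimum confidence can be replaced by its $1/N$-quantile $\gamma$, where $N$ is the sample size. The error of wide minimizers is then $\widetilde O(\gamma^{-2d/(d+3)}/N)$. When the input dimension is at least $d+2$, we prove that neither the quantile nor the exponent can be improved. The lower bound holds for every minimizer, at every depth, on linearly separable data. If confidence below $t$ has probability $O(t^\alpha)$, our bounds determine the worst-case two-layer error at every width, up to logarithmic factors. Over-parameterization increases this error polynomially for every finite $\alpha$, and the critical value for consistency is exactly $\alpha=2d/(d+3)$.

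## 1 Introduction

A theory of generalization for neural networks has to explain why adding parameters often does no harm. Yu et al. (2025) gave an explanation based on expressive ability. Suppose that a two-layer ReLU network $F_0$ of width $W_0$, with parameters in $[-1,1]$, satisfies $yF_0(x)\ge c$ almost surely under a distribution $\mathcal D$ on $[0,1]^n\times\{-1,1\}$. They proved that, with probability $1-\delta$, every such network $F$ of width $W>W_0$ that minimizes the cross-entropy on $N$ samples has accuracy

$$A_{\mathcal D}(F)\ge 1-O\Big(\frac{W_0}{cW}+\frac{n(W_0+c)\sqrt{\log(4n)}}{c\sqrt N}+\sqrt{\frac{\ln(2/\delta)}{N}}\Big).\tag{1}$$

No error term grows with $W$. However, $c$ is the confidence at the worst point of the distribution, so (1) says nothing if the two classes touch anywhere. One would like to replace $c$ by the confidence at a typical point, and to pay for the other points in proportion to their probability.

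We determine to what extent this is possible. Let $\psi(t)$ bound the probability that $yF_0(x)<ct$. Suppose that the data lie in a bounded number of $d$-dimensional affine subspaces, which is no restriction when $d=n$. Put

$$p=\frac{2d}{d+3}.$$

**Theorem 1.1 (Informal, Theorem 4.1).** *Choose $\gamma$ with $\psi(\gamma)\approx1/N$. Up to logarithms, every two-layer network of width $W$ that minimizes the empirical risk has error at most*

$$\psi(1/W)+\frac{\min\{N,\ W,\ W^p,\ \gamma^{-p}\}}{N}.\tag{2}$$

The second term depends on a part of the distribution that supplies only a few training points. This looks like a weakness of the proof. Our main result shows that the dependence is real.

**Theorem 1.2 (Informal, Theorem 5.1).** *Let $d\le n-2$, and suppose that (2) is larger than $\mathrm{polylog}(N)/N$. For every $\psi$ there is a linearly separable distribution, with $W_0=1$, on which every minimizer has error at least (2), up to logarithms.*

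In the construction, three correctly labeled training points near the decision boundary impose a constraint on every neuron. The network can still memorize the other training points, but it cannot use the feature that determines their labels. The resulting test errors occur at points where $F_0$ has confidence $1/8$.

For the tails $\psi(t)=t^\alpha$, the two theorems have the following consequences.

**The cost of over-parameterization.** (Section 6.1) For $3\le d\le n-2$, the worst-case error is about $N^{-\alpha/(\alpha+1)}$ at the best width. It is about $\min\{1,N^{-1+p/\alpha}\}$ at all widths $W\ge N$, which is polynomially larger for every finite $\alpha$.

**A critical exponent.** (Section 6.2) Wide minimizers are consistent if $\alpha>p$. If $\alpha<p$, one fixed distribution keeps their accuracy near $1/2$ as $N\to\infty$. For example, there is a mixture of three uniform distributions in $[0,1]^6$, labeled by a halfspace, on which all minimizers of width at least $5N$ have accuracy at most $0.51$, with probability tending to one.

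## 2 Related Work

**Generalization bounds.** We use the model of Yu et al. (2025), and their device of comparing a minimizer with many copies of $F_0$. Their sample complexity lower bound for ReLU networks is $\Omega(nW_0)$. It concerns some minimizer and does not involve the confidence.

Width-independent margin bounds go back to Bartlett (1998), and Chizat and Bach (2020) give such bounds for wide max-margin networks. Tail conditions near the decision boundary are standard for regularized support vector machines (Steinwart and Christmann, 2008). Our upper bound follows the method of Schapire et al. (1998), which approximates a convex combination by a short one. The exponent $1/p$ comes from the approximation of zonoids (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023), which Bach (2017) connected to ReLU networks.

**Lower bounds for interpolating networks.** Ardeshir et al. (2023) and Parkinson et al. (2024) proved lower bounds for norm-minimizing two-layer networks by showing that memorizing the sample is cheaper than representing the target. We also compare with a memorizing network. Their targets become expensive as the dimension grows. Our target is one neuron in fixed dimension, and a few training points make it unavailable to the minimizer.

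Rakhlin and Zhai (2019), Kornowski et al. (2023) and Karhadkar et al. (2026) proved inconsistency of interpolation in fixed dimension under label noise. Our labels have no noise. Our memorizing network uses bump functions, as Rakhlin and Zhai do, together with an embedding theorem of Mao et al. (2024).

## 3 Notation

### 3.1 Neural network

Let $\sigma(u)=\max\{u,0\}$. The class $\mathbf H_W(n)$ consists of the networks

$$F(x)=\sum_{j=1}^W a_j\sigma(w_j\cdot x+b_j)+b_0,\qquad x\in[0,1]^n,$$

with all parameters in $[-1,1]$. For $D\ge3$, the class $\mathbf H_{W,D}(n)$ consists of the ReLU networks with $D-1$ hidden layers of width $W$, weights in $[-1,1]$ and arbitrary biases, as in Appendix K of Yu et al. (2025). We set $\mathbf H_{W,2}(n)=\mathbf H_W(n)$. A neuron is *active* at $x$ if its pre-activation is positive there.

### 3.2 Data distribution

Fix $n$, $1\le d\le n$, $k$, $W_0$ and $c>0$. Constants $C$ may depend on these numbers and may change from line to line. Note that $1/2\le p<2$.

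**Definition 3.1.** A *profile* is a nondecreasing function $\psi:(0,\infty)\to[0,1]$ with $\psi(t)=1$ for $t>1$. The class $\mathcal P(\psi)$ consists of the distributions on $[0,1]^n\times\{-1,1\}$ with the following two properties.

1. Almost surely, $x$ lies in a fixed union of $k$ affine subspaces of dimension $d$.
2. Some $F_0\in\mathbf H_{W_0}(n)$ satisfies $yF_0(x)>0$ almost surely and $\mathbb P(yF_0(x)<ct)\le\psi(t)$ for all $t>0$.

The assumption behind (1) is the case $d=n$ and $\psi(t)=\mathbf 1\{t>1\}$. The accuracy is $A_{\mathcal D}(F)=\mathbb P(\mathrm{Sgn}(F(x))=y)$. The convention for $\mathrm{Sgn}(0)$ will not matter.

### 3.3 Minimum empirical risk

Let $\ell(u)=\ln(1+e^{-u})$. For a training set $\mathcal D_{tr}$ of size $N\ge3$, put $L(F)=\sum_{(x,y)\in\mathcal D_{tr}}\ell(yF(x))$. We write $\mathbf M_W$ and $\mathbf M_{W,D}$ for the sets of minimizers of $L$ over $\mathbf H_W(n)$ and $\mathbf H_{W,D}(n)$.

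The first set is nonempty by compactness. The second is nonempty whenever both labels occur. Indeed, the excess of a very large hidden bias can be discarded or passed to the next layer, and $L$ is coercive in the output bias.

The function $|\ell'|$ is decreasing, and

$$|\ell'(u)|\le\ell(u)\le e^{-u}\quad(u\in\mathbb R),\qquad |\ell'(u)|\ge e^{-u}/2\quad(u\ge0).\tag{3}$$

Finally, we abbreviate $Q(\gamma)=\min\{N,W,W^p,\gamma^{-p}\}$.

## 4 Generalization based on the tail of the confidence

### 4.1 A lower bound for accuracy

The following theorem is proved in Appendix A.

**Theorem 4.1.** *Let $\mathcal D\in\mathcal P(\psi)$ and $\delta\in(0,1)$, and let $\gamma\in(0,1]$ satisfy $\psi(\gamma)\le\delta/N$. With probability at least $1-2\delta$ over $\mathcal D_{tr}\sim\mathcal D^N$, for all $W\ge1$ and all $F\in\mathbf M_W$,*

$$A_{\mathcal D}(F)\ge1-C\Big(\psi\Big(\frac{C\ln N}{W}\Big)+\frac{Q(\gamma)\ln^4N+\ln(2/\delta)}{N}\Big).$$

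**Proof Idea.** A minimizer has no more loss than a sum of copies of $F_0$, which controls its margins on the training set. At margin $\theta$, a network of width $W$ can be replaced by one with about $(W/\theta)^p$ neurons. A VC bound for the smaller network gives the result.

### 4.2 Comparison with the bound for uniform confidence

Take $\psi(t)=\mathbf 1\{t>\gamma\}$ in Theorem 4.1.

**Corollary 4.2.** *Suppose that $\mathcal D$ has property 1 of Definition 3.1 and that $yF_0(x)\ge c\gamma$ almost surely, where $F_0\in\mathbf H_{W_0}(n)$ and $\gamma\in(0,1]$. If*

$$W\ge C\gamma^{-1}\ln N\qquad\text{and}\qquad N\ge C\,\frac{\gamma^{-p}\ln^4N+\ln(2/\delta)}{\epsilon},$$

*then with probability at least $1-2\delta$ all $F\in\mathbf M_W$ have accuracy at least $1-\epsilon$.*

Bound (1) asks for about $\gamma^{-2}\epsilon^{-2}$ samples, so both exponents improve. Unlike (1), our bound does not track the dependence on $n$ and $W_0$.

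## 5 Lower bound for the error of every minimizer

In Sections 5 and 6, all lower bounds on the error assume that $d\le n-2$, $k\ge3$ and $c\le1/8$. Any $W_0\ge1$ is allowed.

### 5.1 An upper bound for accuracy

Both terms of Theorem 4.1 are necessary. The proof is given in Appendix D.

**Theorem 5.1.** *For every $\delta\in(0,1)$ there is $C=C(d,\delta)$ such that the following holds for all profiles $\psi$ and all $N\ge3$, $W\ge1$.*

*(1) If $\psi(1/W)\ge C/N$, there is $\mathcal D\in\mathcal P(\psi)$ such that, with probability at least $1-\delta$, every $F\in\mathbf M_W$ satisfies*

$$A_{\mathcal D}(F)\le1-\psi(1/W)/4.$$

*(2) If $\gamma\in(0,1]$ satisfies $\psi(\gamma)\ge C/N$ and $Q(\gamma)\ge C\ln^2N$, there is $\mathcal D\in\mathcal P(\psi)$ such that, with probability at least $1-\delta$, for every $D\ge2$ and every $F\in\mathbf M_{W,D}$,*

$$A_{\mathcal D}(F)\le1-\frac{Q(\gamma)}{CN\ln^2N}.$$

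*Both distributions are linearly separable, with a positive distance between the classes.*

So exceptional points can be ignored when their probability is $\delta/N$, and they cannot be ignored when it is $C/N$. Applying part (2) at level $2\gamma$ to the profile $\mathbf 1\{t>\gamma\}$ also shows that the exponent $p$ in Corollary 4.2 is optimal, even for $W_0=1$.

These errors are caused by the learning rule. Any halfspace that fits the same training set has error $O(n\ln N/N)$ with high probability.

### 5.2 The construction

Write $x=(x_1,x_2,z)$ with $z\in[0,1]^d$, and set any further coordinates to zero.

**Definition 5.2.** The *needle* consists of the points

$$\xi(t)=(1/4+t,\ 1/4,\ 0),\qquad |t|\le1/4,$$

with label $\mathrm{Sgn}(t)$ for $t\ne0$. For $y=\pm1$, the *plate* with label $y$ consists of the points

$$\pi_y(z)=\big((1-y)/4,\ (1+y)/4,\ z\big),\qquad z\in[1/2,1]^d.$$

The *plate distribution* draws $y$ and $z$ independently and uniformly.

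These points lie in three affine subspaces of dimension $d$. The network $F_0(x)=\sigma(x_1/2+x_2)-3/8$ has width one. Its confidence is $|t|/2$ at $\xi(t)$ and $1/8$ on both plates.

Let $v=e_1-e_2$, so that $\pi_{-1}(z)=\pi_1(z)+v/2$. A function that is nondecreasing in the direction $v$ misclassifies at least one of these two points. Its accuracy on the plate distribution is therefore at most $1/2$.

Such a function can still fit a finite sample from the plates by using the irrelevant coordinates $z$. Define

$$\mathcal A=\{z\mapsto\pm\sigma(u\cdot z+b):\ \|u\|_\infty\le1,\ 0\le b\le1/4\}.$$

The next proposition is deterministic, and it is the main step of the lower bound. The proof is given in Appendix B.

**Proposition 5.3.** *Let $0<\kappa\le1/200$, and let $\mathcal D_{tr}$ consist of $N$ labeled points of the needle and the plates. Assume the following.*

*(i) It contains $\xi(t_-),\xi(t_0),\xi(t_+)$ with $t_-\in[-\kappa,0)$, $t_0\in[\kappa/4,\kappa/2]$ and $t_+\in[3\kappa/4,\kappa]$.*

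*(ii) It contains at most $M$ plate points $\pi_{y_i}(z_i)$, and some $g\in\mathrm{conv}\,\mathcal A$ satisfies $g(0)=0$ and $y_ig(z_i)\ge100\kappa$ for all of them.*

*(iii) $W\ge4(M+2)$ and $W\kappa\ge\ln(4N/\kappa)$.*

*Then, for every $D\ge2$, every $F\in\mathbf M_{W,D}$ is nondecreasing in the direction $v$.*

**Proof Idea.** The needle rewards the largest possible slope in $x_1$. A network can attain this slope, cancel it on the plates by using $x_2$, and memorize the plate points through $z$. The plates then contribute exponentially less loss than the needle, and we show that the same holds for every minimizer. If some neuron decreased along $v$, a small change in two of its weights would gain more on the needle than it loses on the plates.

The next lemma supplies condition (ii) with the exponent that matches Theorem 4.1. The proof is given in Appendix C.

**Lemma 5.4.** *Let $M\ge3$, and let $z_1,\dots,z_M$ be independent and uniform on $[1/2,1]^d$. Put $\Lambda=\ln M$ if $d\le2$ and $\Lambda=1$ otherwise. There is $C_0=C_0(d,\delta)\ge1$ such that, with probability at least $1-\delta$, for all labels $y_i\in\{-1,1\}$ some $g\in\mathrm{conv}\,\mathcal A$ satisfies*

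$$g(0)=0,\qquad y_ig(z_i)\ge(M\Lambda)^{-1/p}/C_0\quad(1\le i\le M).$$

## 6 Consequences for over-parameterized networks

Let $\psi_\alpha(t)=\min\{1,t^\alpha\}$ with $\alpha>0$. In this section, constants may also depend on $\alpha$ and $\delta$.

### 6.1 How much does over-parameterization cost?

**Corollary 6.1.** *Put*

$$\mathcal E=W^{-\alpha}+\frac{\min\{N,W,W^p,N^{p/\alpha}\}}{N}.$$

*For all $N\ge C$ and all $W\ge1$, the following hold.*

*(1) For every $\mathcal D\in\mathcal P(\psi_\alpha)$, with probability at least $1-\delta$, all $F\in\mathbf M_W$ have error at most $C\mathcal E\ln^{4+\alpha}N$.*

*(2) For some $\mathcal D\in\mathcal P(\psi_\alpha)$, with probability at least $1-\delta$, all $F\in\mathbf M_W$ have error at least $\mathcal E/(C\ln^2N)$.*

*Proof.* For (1), use Theorem 4.1 with $\delta/2$ in place of $\delta$ and $\gamma=(\delta/(2N))^{1/\alpha}$.

For (2), the larger of the two summands of $N\mathcal E$ is at least a fixed positive power of $N$. To see this, treat $W\le N^{1/(2\alpha)}$ and $W>N^{1/(2\alpha)}$ separately. So for large $N$ the part of Theorem 5.1 corresponding to that summand applies, with $\gamma=(C/N)^{1/\alpha}$ in part (2). ∎

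Let $r=\min\{1,p\}$. Up to logarithms, the best width is $N^{1/(\alpha+r)}$, and it gives error $N^{-\alpha/(\alpha+r)}$. Every width $W\ge N^{1/r}$ gives worst-case error $\min\{1,N^{-1+p/\alpha}\}$. This is polynomially larger, because $r/(\alpha+r)<\min\{1,p/\alpha\}$.

### 6.2 When are wide minimizers consistent?

The distributions in Theorem 5.1 depend on $N$. Below the critical exponent, one distribution works for all large $N$. The proof is given in Appendix E.

**Theorem 6.2.** *Fix $\epsilon>0$ and put $W^*_N=\max\{5N,N^{1/p+\epsilon}\}$.*

*(1) Let $\alpha>p$ and $W_N/\ln N\to\infty$. For every $\mathcal D\in\mathcal P(\psi_\alpha)$, the infimum of $A_{\mathcal D}(F)$ over all $W\ge W_N$ and $F\in\mathbf M_W$ tends to $1$ in probability.*

*(2) Let $\alpha<p$ and $\rho\in(0,1)$. There is a linearly separable $\mathcal D\in\mathcal P(\psi_\alpha)$ such that, with probability tending to one,*

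$$A_{\mathcal D}(F)\le1-\rho/2\qquad\text{for all }W\ge W_N^*,\ D\ge2,\ F\in\mathbf M_{W,D}.\tag{4}$$

*(3) Let $\alpha=p$ and $d\ge3$. For every $\delta\in(0,1)$ there are $\rho>0$ and $\mathcal D\in\mathcal P(\psi_\alpha)$ such that (4) has probability at least $1-\delta$ for all large $N$.*

For $3\le d\le n-2$, wide two-layer minimizers are therefore consistent on all of $\mathcal P(\psi_\alpha)$ if and only if $\alpha>2d/(d+3)$. The example in the introduction has $d=4$, $p=8/7$, $\alpha=1$, $\epsilon=1/8$ and $\rho=0.98$.

**Remark 6.3.** Suppose that the support in $[0,1]^n$ is unrestricted and $n\ge3$. Using part (1) with $d=n$ and part (2) with $d=n-2$ places the critical exponent between $2-6/(n+1)$ and $2-6/(n+3)$. In particular, a tail exponent $\alpha$ guarantees consistency in every input dimension if and only if $\alpha\ge2$.

## 7 Conclusion

The worst-case error of wide networks that minimize the empirical risk is determined by the $1/N$-quantile of the confidence, with exponent $2d/(d+3)$. The uniform confidence assumption of Yu et al. (2025) can be relaxed to this quantile and no further.

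**Limitation and future work.** Our bounds do not match for $d\in\{n-1,n\}$, and the endpoint $\alpha=p$ is open for $d\le2$. For depth greater than two we prove only the lower bound. The construction uses exact minimizers, entrywise weight constraints and distributions without a density. It makes no claim about approximate minimizers or weight decay.

## A Proof of Theorem 4.1

### A.1 Preparatory results

Write $P$ for the distribution and $\widehat P$ for the empirical measure. We use three known results.

**Theorem A.1 (Siegel, 2023, Theorem 3).** *Let $f(z)=\sum_ja_j\sigma(u_j\cdot z+b_j)$ on the unit ball of $\mathbb R^d$, with $\|u_j\|_2=1$ and $|b_j|\le1$. For every $M\ge1$, some two-layer ReLU network of width $M$ is within $C_dM^{-1/p}\sum_j|a_j|$ of $f$, uniformly on the ball.*

**Theorem A.2 (Bartlett et al., 2019).** *Two-layer ReLU networks on $\mathbb R^n$ of width $M$, with unrestricted parameters, have VC-dimension at most $C_nM\ln(2M)$.*

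**Theorem A.3 (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma).** *For a class of sets of VC-dimension at most $V$, where $V\ge1$, put $\Delta=C(V\ln N+\ln(2/\delta))/N$. With probability at least $1-\delta$, every set $S$ in the class satisfies $P(S)\le2\widehat P(S)+\Delta$ and $\widehat P(S)\le2P(S)+\Delta$.*

### A.2 Proof of the theorem

**Part One: a margin bound.** Let $V_1,\dots,V_k$ be the subspaces in Definition 3.1, and let $j(x)$ be the first index with $x\in V_j$. For $M\ge1$, consider the sets

$$\{(x,y):\ yG_{j(x)}(x)\le s\},$$

where $s\in\mathbb R$ and $G_1,\dots,G_k$ are unrestricted two-layer networks of width $M$. Splitting the domain according to $(j(x),y)$ and using Theorem A.2, this class has VC-dimension at most $CM\ln(2M)$.

Apply Theorem A.3 to these classes for all $M\le N$, and to the nested sets $\{yF_0(x)<s\}$, each with failure probability $\delta/(N+1)$. We work on the event that all these bounds hold and that $yF_0(x)\ge c\gamma$ on $\mathcal D_{tr}$. This event has probability at least $1-2\delta$.

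We claim that for all $W$, all $F\in\mathbf H_W(n)$ and all $\theta>0$,

$$P(yF\le0)\le2\widehat P(yF\le\theta)+C\,\frac{\min\{W,1+(W/\theta)^p\}\ln^2N+\ln(2/\delta)}{N}.\tag{5}$$

For the term $W$ in the minimum, take $G_j=F$ and $s=0$.

For the other term, map $V_j\cap[0,1]^n$ into the unit ball of $\mathbb R^d$ by a similarity of ratio $1/\sqrt n$. On this ball, each neuron of $F$ is either affine or a bounded multiple of a neuron as in Theorem A.1. The affine part can be written with two neurons. So there is $G_j$ of width $M\le C(1+(W/\theta)^p)$ with $|F-G_j|\le\theta/2$ on $V_j\cap[0,1]^n$. Then

$$\{yF\le0\}\subset\{yG_{j(x)}\le\theta/2\}\subset\{yF\le\theta\}$$

on the support, which gives (5). In either case, if the width used exceeds $N$, the asserted bound is trivial.

**Part Two: a bound for all widths.** If $W\le W_0$, the theorem is trivial, since $\psi(t)=1$ for $t>1$. Otherwise put $m=\lfloor W/(W_0+1)\rfloor\ge W/(2W_0+2)$. Writing the output bias of $F_0$ as a neuron and taking $m$ copies shows that $mF_0\in\mathbf H_W(n)$. Hence every $F\in\mathbf M_W$ satisfies

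$$\ell(1)\,\widehat P(yF\le1)\le\frac{L(mF_0)}N\le\widehat P\Big(yF_0<\frac{\ln N}m\Big)+\frac1N\le2\psi\Big(\frac{\ln N}{cm}\Big)+C\,\frac{\ln N+\ln(2/\delta)}N.$$

Now (5) with $\theta=1$ proves the theorem with $\min\{W,W^p\}\ln^2N$ in place of $Q(\gamma)\ln^4N$.

**Part Three: the term $\gamma^{-p}$.** Put $\theta=mc\gamma/2$. If $\theta<\ln(4N)$, then $W^p\le C\gamma^{-p}\ln^2N$, and Part Two suffices. Otherwise, by (3),

$$L(F)\le L(mF_0)\le Ne^{-2\theta}\le e^{-\theta}/4<\ell(\theta).$$

So $\widehat P(yF\le\theta)=0$. Since $W/\theta\le C/\gamma$, inequality (5) bounds the error by $C(\gamma^{-p}\ln^2N+\ln(2/\delta))/N$. Taking the smallest of this bound, the bound of Part Two and the trivial bound $1$ proves the theorem. ∎

## B Proof of Proposition 5.3

Put

$$K=W^{D-1},\qquad T=K\kappa,\qquad\eta=Ne^{-8T},\qquad\lambda=e^{-3T}/2.$$

By (iii), $T\ge\ln(4N/\kappa)\ge\ln(4N)+1$. Therefore

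$$\eta<1/4,\qquad\eta/\lambda=2Ne^{-5T}<\kappa/4.\tag{6}$$

**Part One: the best loss on the needle.** Summing over the needle points $(\xi(t_i),y_i)$ of $\mathcal D_{tr}$, define

$$\Phi(\beta)=\sum_{\text{needle}}\ell(K|t_i|+y_i\beta).$$

This is the loss of the function $t\mapsto Kt+\beta$.

Suppose that $\beta\ge T+\ln(4N)$. The term of $t_-$ has derivative at least $1/2$. The other terms with negative label have positive derivative, and each term with positive label has derivative at least $-1/(4N)$. So $\Phi'(\beta)\ge1/4$. Using $t_+$ in the same way, $\Phi'(\beta)\le-1/4$ for $\beta\le-T-\ln(4N)$.

Thus $\Phi$ has a minimizer $\beta^*$, and

$$\Phi(\beta)\le\Phi(\beta^*)+1/4\quad\Longrightarrow\quad|\beta|\le T+\ln(4N)+1\le2T.\tag{7}$$

**Part Two: some $F^*\in\mathbf H_{W,D}(n)$ has $L(F^*)\le\Phi(\beta^*)+\eta$.** Only the values of $g$ at $0$ and at the $z_i$ matter. By Carathéodory's theorem, we may assume that $g=\sum_{l=1}^{M+2}\mu_lg_l$ is a convex combination with $g_l\in\mathcal A$.

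The set $\mathcal A$ is closed under multiplication by numbers in $[0,1]$. So $(W/4)\mu_lg_l$ is a sum of $\lceil W\mu_l/4\rceil$ elements of $\mathcal A$. In total this uses at most $W/4+M+2\le W/2$ elements. After adding zero terms with suitable signs,

$$\frac W4\,g(z)=\sum_{j=1}^Ws_j\sigma(u_j\cdot z+b_j),\qquad\|u_j\|_\infty\le1,\quad0\le b_j\le\frac14,$$

where $W_{+1}=\lceil W/2\rceil$ of the signs $s_j$ are $+1$ and $W_{-1}=\lfloor W/2\rfloor$ are $-1$. Since $g(0)=0$, we have $\sum_js_jb_j=0$.

Put $\beta'=\beta^*W/K$, so that $|\beta'|\le2W\kappa$ by (7). For $s=\pm1$, put

$$r_s=\frac{10W\kappa+s\beta'/2}{W_s}.$$

As $W/3\le W_s\le2W/3$, we have $10\kappa\le r_s\le33\kappa<1/4$. Define

$$G(x)=\sum_{j=1}^Ws_j\,\sigma\big(s_j(x_1+x_2-1/2)+u_j\cdot z+b_j+r_{s_j}\big).$$

All its parameters lie in $[-1,1]$. We check its values on the training set.

- On the needle, $G(\xi(t))=\sum_js_j\sigma(s_jt+b_j+r_{s_j})$. This is nondecreasing in $t$, and it equals $Wt+\beta'$ for $|t|\le10\kappa$. So $yG\ge8W\kappa$ at needle points with $|t|>10\kappa$.
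- On the plates, $x_1+x_2=1/2$. The shifts $r_{+1}$ and $r_{-1}$ change the output in opposite directions, each by at most $11W\kappa$ in total. So $yG\ge25W\kappa-11W\kappa\ge8W\kappa$ at the plate points of $\mathcal D_{tr}$.

Let $F^*=(K/W)G$. For $D=2$ this is $G$. For $D\ge3$, let every neuron of the second hidden layer compute $\sigma(G+B)=G+B$ for a large $B$. Set all later weights to one, and cancel the constant with the output bias. This shows that $F^*\in\mathbf H_{W,D}(n)$.

The needle points with $|t|\le10\kappa$ contribute at most $\Phi(\beta^*)$ to $L(F^*)$. Every other training point contributes at most $e^{-8T}$. This proves the claim.

**Part Three: the structure of a minimizer.** Let $F\in\mathbf M_{W,D}$ and $f(t)=F(\xi(t))$. There are $K$ paths from the input $x_1$ to the output. For all but finitely many $t$, the derivative $f'(t)$ is the sum of the weight products of those paths whose neurons are all active at $\xi(t)$. Each product lies in $[-1,1]$, so $f$ is $K$-Lipschitz. With $\beta=f(0)$, this gives

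$$y_if(t_i)\le m_i:=K|t_i|+y_i\beta.$$

Since $L(F)\le L(F^*)$, Part Two gives

$$\big[\Phi(\beta)-\Phi(\beta^*)\big]+\sum_{\text{needle}}\big[\ell(y_if(t_i))-\ell(m_i)\big]+\sum_{\text{plates}}\ell(yF(x))\le\eta.\tag{8}$$

Every term on the left is nonnegative. By (6) and (7), $|\beta|\le2T$, so $m_i\le3T$ at $t_-$, $t_0$ and $t_+$. By (3), $|\ell'|\ge\lambda$ on $(-\infty,3T]$. Keeping only the terms of $t_-$ and $t_+$ in (8), we get

$$\int_{t_-}^{t_+}(K-f'(t))\,dt=K(t_+-t_-)-f(t_+)+f(t_-)\le\frac\eta\lambda<\frac\kappa4.$$

The integrand is nonnegative, and the intervals $(t_-,t_0)$ and $(t_0,t_+)$ have length at least $\kappa/4$. So each contains a point where the path formula holds and $f'>K-1$. At such a point all neurons are active, and all $K$ weight products are positive.

The inputs at which all neurons are active form a convex set. Indeed, they are the inputs at which all pre-activations are positive when every $\sigma$ is replaced by the identity. Hence all neurons are active at $\xi(t_0)$.

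**Part Four: no neuron decreases along $v$.** Let $w_j$ be the weight vector of neuron $j$ in the first layer of $F$, and now let $s_j$ be the sign of $w_{j1}$. By Part Three, every path from this neuron to the output has a weight product of sign $s_j$. Let $A_j>0$ be the sum of the absolute values of these products.

Suppose that we add $s_j\Delta$ to the pre-activation of neuron $j$. By the path formula, at any input the output changes by an amount between $0$ and $A_j\Delta$. At $\xi(t_0)$, it changes by exactly $A_j\Delta$ when $|\Delta|$ is small.

Assume for a contradiction that $s_jw_j\cdot v<0$, that is, $s_jw_{j1}<s_jw_{j2}$. Replace $w_j$ by $w_j+\tau s_jv$ with $\tau>0$ small. This moves $w_{j1}$ and $w_{j2}$ toward each other, so both stay in $[-1,1]$. At input $x$ it corresponds to $\Delta=\tau(x_1-x_2)$. The loss changes as follows.

- On the needle, $\Delta=\tau t$ has the sign of the label, so no loss term increases.
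- At $\xi(t_0)$, the margin is at most $3T$ and grows by $A_j\tau t_0$. This loss term falls by at least $\lambda A_j\tau\kappa/4-o(\tau)$.
- On the plates, $|\Delta|=\tau/2$. By (8) and $|\ell'|\le\ell$, their total loss grows by at most $\eta A_j\tau/2+o(\tau)$.

By (6), the total loss strictly decreases for small $\tau$, which is a contradiction.

So $s_jw_j\cdot v\ge0$ for every $j$. Moving $x$ in the direction $v$ therefore adds $s_j\Delta_j$, with $\Delta_j\ge0$, to each first-layer pre-activation. Making these changes one at a time shows that $F$ does not decrease. ∎

## C Proof of Lemma 5.4

For a function $f$ on $[0,1]^d$, let $\|f\|_{\mathcal A}$ be the infimum of the numbers $B$ such that $f$ is a uniform limit of elements of $B\cdot\mathrm{conv}\,\mathcal A$. Every neuron $\sigma(u\cdot z+b)$ with $\|u\|_2\le1$ and $|b|\le1$ has norm at most $16$. For $b\ge0$ this follows by scaling, and for $b<0$ from

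$$\sigma(u\cdot z+b)=\sigma(-u\cdot z-b)+\sigma(u\cdot z)-\sigma(-u\cdot z)-\sigma(-b).$$

Theorem 1 of Mao et al. (2024) states that, on the unit ball, the Sobolev space $H^{(d+3)/2}$ embeds continuously in the variation space generated by these neurons. After rescaling, it gives

$$\|f\|_{\mathcal A}\le C\|f\|_{H^{(d+3)/2}(\mathbb R^d)}\qquad\text{for }f\in C_c^\infty(\mathbb R^d).\tag{9}$$

For $d=1$ and $f(0)=f'(0)=0$, Taylor's formula also gives $\|f\|_{\mathcal A}\le16\|f''\|_{L^1}$. In this appendix, constants depend only on $d$ and $\delta$.

**Part One: an interpolating function.** Put $h=(M\Lambda)^{-1/d}\le1$ and $J_i=\{j\ne i:|z_i-z_j|<h\}$. Fix a smooth function $\chi$, compactly supported in the open ball of radius $1/2$, with $\chi(0)=1$. Define

$$\phi_i(z)=\chi\Big(\frac{z-z_i}h\Big)\prod_{j\in J_i}\frac{\langle z-z_j,z_i-z_j\rangle}{|z_i-z_j|^2},\qquad f=\sum_{i=1}^My_i\phi_i.$$

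Then $\phi_i(z_j)=\mathbf 1\{i=j\}$, so $f(z_i)=y_i$. Also, $f$ vanishes near $0$.

**Part Two: its norm.** Put

$$\Pi_i=\prod_{j\in J_i}\frac{2^{d+5}h}{|z_i-z_j|}.$$

On the support of $\phi_i$, the affine factor indexed by $j$ has size at most $2h/|z_i-z_j|$, and its gradient has length $1/|z_i-z_j|$. Leibniz's rule and $1+|J_i|\le2^{|J_i|}$ give

$$(1+|J_i|)\,|\partial^\nu\phi_i|\le Ch^{-|\nu|}\Pi_i\qquad\text{for }|\nu|\le d+3.$$

The support of $\phi_i$ has volume at most $h^d$, and each of its points lies in at most $1+|J_i|$ of the supports. By Cauchy–Schwarz,

$$\|f\|_{H^m}^2\le Ch^{d-2m}\sum_i\Pi_i^2\qquad\text{for }m\in\{0,d+3\}.$$

Cauchy–Schwarz on the Fourier side gives $\|f\|^2_{H^{(d+3)/2}}\le C\|f\|_{L^2}\|f\|_{H^{d+3}}$. Using (9) for $d\ge2$ and Taylor's formula for $d=1$, we obtain

$$\|f\|_{\mathcal A}\le Ch^{-3/2}\Big(\sum_i\Pi_i^2\Big)^{1/2}\quad(d\ge2),\qquad\|f\|_{\mathcal A}\le Ch^{-1}\sum_i\Pi_i\quad(d=1).\tag{10}$$

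**Part Three: the size of the $\Pi_i$.** Let $\Omega$ be the event that all distances $|z_i-z_j|$, $i\ne j$, are at least $r_0=c_0M^{-2}$. By a union bound, $\mathbb P(\Omega)\ge1-\delta/2$ if $c_0=c_0(d,\delta)$ is small.

Put $q=\min\{d,2\}$. Conditioning on $z_i$ and using the independence of the other points,

$$\mathbb E[\Pi_i^q\mathbf 1_\Omega]\le\Big(1+Ch^q\int_{r_0\le|z|<h}|z|^{-q}\,dz\Big)^{M-1}\le(1+Ch^d\Lambda)^M\le e^C.$$

Here the integral is at most $C\ln M$ for $d\le2$ and at most $Ch^{d-2}$ for $d\ge3$.

By Markov's inequality, $\sum_i\Pi_i^q\le CM$ with probability at least $1-\delta$. Since $1/p=1/2+3/(2d)$, both cases of (10) then give $\|f\|_{\mathcal A}<B:=C_0(M\Lambda)^{1/p}$ for all labels.

The values of $\mathrm{conv}\,\mathcal A$ at $0,z_1,\dots,z_M$ form a compact set. Hence some $g\in\mathrm{conv}\,\mathcal A$ agrees with $f/B$ at these points. ∎

## D Proof of Theorem 5.1

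**Proof of (1).** Put $t_1=1/(4W)$ and $\mu=\psi(1/W)/4$. Let $\mathcal D$ give masses $\mu$, $3\mu$ and $1-4\mu$ to $\xi(-t_1)$, $\xi(t_1)$ and $\xi(1/4)$. The first two points have confidence $1/(8W)$ and the third has confidence $1/8$, so $\mathcal D\in\mathcal P(\psi)$.

Let $N_-,N_+,N_1$ be the three sample counts. The variable $N_+-2N_-$ has mean $N\mu$ and variance at most $7N\mu$. For large $C$, Chebyshev's inequality gives $N_+>2N_-$ with probability at least $1-\delta$. Assume this event.

Let $F\in\mathbf H_W(n)$ and $\beta=F(\xi(-t_1))$. Since $F\circ\xi$ is $W$-Lipschitz,

$$L(F)\ge\Psi(\beta):=N_-\ell(-\beta)+N_+\ell(\beta+1/2)+N_1\ell\big(\beta+(W+1)/4\big).$$

Equality is attainable for every $\beta\in[0,1/4]$. To see this, take the neurons $s_j\sigma(s_j(x_1-1/4)+1/4)$ with $s_j=(-1)^{j+1}$. With an output bias in $[0,1/2]$, they realize $W(t+t_1)+\beta$ on the needle.

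The function $\Psi$ is convex, and $\Psi'(0)\le N_-/2-N_+/3<0$. So a small positive $\beta$ gives less loss than any $\beta\le0$. Every minimizer is therefore positive at $\xi(-t_1)$, and its error is at least $\mu$.

**Proof of (2).** Write $Q=Q(\gamma)$. Let $C_0$ be the constant of Lemma 5.4 for failure probability $\delta/3$. Put

$$\kappa=5Q^{-1/p}\ln N,\qquad M=\Big\lfloor\frac{Q}{(500C_0\ln N)^2}\Big\rfloor,\qquad\rho=\frac{\delta M}{3N},\qquad\omega=\ln\frac9\delta.$$

We have $N\ge Q\ge C\ln^2N$ and $p<2$. So a large $C$ ensures that $\kappa\le1/200$, $M\ge3$, $3\omega\le C$ and $\rho+3\omega/N\le1$.

Let $\mathcal D$ give mass $\rho$ to the plate distribution, mass $\omega/N$ to each of $\xi(-\kappa)$, $\xi(\kappa/2)$ and $\xi(\kappa)$, and the remaining mass to $\xi(1/4)$. Only the three small atoms have confidence below $1/8$. Their confidence is at least $\kappa/4\ge\gamma/8$, because $Q\le\gamma^{-p}$. Their total mass is at most $\psi(\gamma)$. Hence $\mathcal D\in\mathcal P(\psi)$.

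We check the conditions of Proposition 5.3.

(i) All three small atoms are sampled, except with probability at most $3e^{-\omega}=\delta/3$.

(ii) By Markov's inequality, at most $M$ plate points are sampled, except with probability $\delta/3$. Generate their $z$-coordinates as an initial segment of an independent uniform sequence, and apply Lemma 5.4 to its first $M$ terms. Since $p<1$ when $d\le2$, we have $\Lambda\le(\ln N)^{2-p}$ for every $d$. Therefore

$$M\Lambda\le\frac{Q}{(500C_0\ln N)^p},\qquad\text{that is,}\qquad\frac{(M\Lambda)^{-1/p}}{C_0}\ge100\kappa.$$

(iii) We have $W\ge Q\ge4(M+2)$. From $Q\le W^p$ we get $W\kappa\ge5\ln N$. From $Q\le N$ and $p\ge1/2$ we get $\kappa\ge N^{-2}$, so $\ln(4N/\kappa)\le5\ln N$.

Thus, with probability at least $1-\delta$, every minimizer at every depth is nondecreasing along $v$. Its error is at least $\rho/2\ge Q/(CN\ln^2N)$. ∎

## E Proof of Theorem 6.2

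**Proof of (1).** Fix $\delta$ and apply Theorem 4.1 with $\gamma=(\delta/N)^{1/\alpha}$. With probability at least $1-2\delta$, all minimizers of all widths $W\ge W_N$ have error at most

$$C\big((\ln N/W_N)^\alpha+N^{p/\alpha-1}\ln^4N\big).$$

This tends to zero, and $\delta$ was arbitrary.

**The distribution for (2) and (3).** With probability $\rho$, draw from the plate distribution. Otherwise draw $(\xi(yU^{1/\alpha}/4),y)$, where $y\in\{-1,1\}$ and $U\in(0,1)$ are independent and uniform.

On the needle the confidence is $U^{1/\alpha}/8$, so this distribution belongs to $\mathcal P(\psi_\alpha)$. For $\kappa\le1/200$, each of the three intervals in condition (i) of Proposition 5.3 has probability at least $c_\alpha(1-\rho)\kappa^\alpha$, where $c_\alpha>0$ depends only on $\alpha$. So (i) fails with probability at most

$$3\exp\big(-c_\alpha(1-\rho)N\kappa^\alpha\big).\tag{11}$$

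**Proof of (2).** Choose $\zeta$ with $1/p<\zeta<\min\{1/\alpha,1/p+\epsilon\}$, and put $\kappa=N^{-\zeta}$ and $M=N$. Then (11) tends to zero. For each fixed $\delta$, Lemma 5.4 gives (ii) with probability at least $1-\delta$ once $N$ is large, because $\zeta>1/p$. Condition (iii) holds for all $W\ge W_N^*$ once $N$ is large. Proposition 5.3 now gives (4).

**Proof of (3).** Here $\Lambda=1$. Let $C_0$ correspond to failure probability $\delta/3$, and put $M=\lceil2\rho N\rceil$ and $\kappa=M^{-1/p}/(100C_0)$. Then $N\kappa^p\to(100C_0)^{-p}/(2\rho)$. Fix $\rho$ so small that (11) is below $\delta/3$ for all large $N$.

For large $N$, at most $M$ plate points are sampled, except with probability $\delta/3$. Lemma 5.4 then gives (ii), except with a further probability $\delta/3$. Condition (iii) again holds for all $W\ge W_N^*$, and Proposition 5.3 gives (4). ∎
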